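# Mode selection by one-way clutches: reset-induced periodic trajectories of nonlinear mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlinear mechanism with any number of degrees of freedom and a uniformly convex potential. One spring has a two-valued rest position, and each joint has an ideal reversible one-way clutch. Whenever the mechanism stalls, the spring is reset and the clutches are reversed. This law uses only sign information about a target mode, which must be nonresonant and satisfy a sign condition. Without damping or actuation, every motion of small enough energy converges exponentially, and without loss, to the nonlinear normal mode of the same energy. With light damping and a reset that is small relative to it, there is a unique periodic orbit, and it is globally asymptotically stable. For connected linear spring networks, any underdamped dissipation and any reset size are allowed. At large amplitude we prove swing-up from rest along regular branches of modes, under light damping and Floquet and energy-balance conditions.

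## I. Introduction

Elastic robots move efficiently when they follow their natural oscillations. Lakatos and Albu-Schäffer [3] excite such oscillations by switching the rest position of a spring. For one degree of freedom, Bisoffi, Forni, Da Lio and Zaccarian [1] proved that the balance between injected and dissipated energy yields a unique periodic orbit, which attracts every nonzero state. Neither their controller nor their proof needs to know the orbit. They asked for extensions to nonlinear springs and to $n$ degrees of freedom, and later treated nonlinear systems with one degree of freedom [2].

With several degrees of freedom, energy balance does not determine the shape of the motion. Global stability of a given linear relay loop can sometimes be certified numerically [4]. For nonlinear mechanisms, the usual approach is to compute a manifold of nonlinear normal modes from a model and control the system onto it [5], [6], [7]. The stability guarantees in [5], [6] are local.

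This paper recovers a global result by adding a passive element. Each joint carries a one-way clutch. When nothing moves any more, all clutches are reversed and the spring is reset. The clutches do no work, and the controller only has to detect a stall. We prove the following.

- An underdamped, connected linear spring network has a unique, globally asymptotically stable periodic orbit (Theorem 1).
- For nonlinear mechanisms under Assumptions 1 and 2, the clutches alone transfer all the energy of any sufficiently small motion into the chosen nonlinear normal mode (Theorem 2).
- Under the same assumptions, light damping and a proportionally small reset give a unique periodic orbit that attracts the entire state space (Theorem 3). This is the main result. It needs no frequency separation, the mode need not be the first one, and the admissible amplitude does not shrink as the damping vanishes.
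- At large amplitude, regular modes satisfying a Floquet condition are locally stabilized, and branches of them can be climbed from rest (Theorem 4). In the undamped Toda chain, motions of every energy approach the set of natural periodic motions (Theorem 5).

The key observation is that a stall is an equilibrium of the flow. Two swings of different durations can therefore be compared at time $t=\infty$. For a linear mechanism this makes the map between turning points nonexpansive, even without damping.

Several ingredients have precedents. Latching at turning points is used in resonant robots [8]. Leine and van de Wouw [9] use monotonicity of unilateral force laws to prove convergence under periodic forcing. Ruina [10] observed that conservative systems with intermittent constraints can have asymptotically stable motions. Model-based feedback can steer a mechanism to a curve without doing work [11]. Closest in purpose, Ostrowski et al. [12] use lockable joints and a modal model to direct energy into a selected structural mode. We know of no earlier global convergence theorem for nonlinear normal modes under a law that uses only sign information.

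Section II presents the model. Section III constructs periodic orbits, Section IV proves the main theorem, and Section V treats large amplitudes. The longer technical proofs are in the Appendix.

## II. System description

Vector inequalities are entrywise, and $[x]_+$ is the entrywise positive part. The state is $(q,v,\sigma)\in\mathbb R^n\times\mathbb R^n\times\{-1,1\}$. In the formalism of [13], the flow set is $\mathcal C=\{\sigma v\ge0\}$. During flows $\sigma$ is constant, $\dot q=v$, and

$$
\frac{d}{dt}\big(M(q)v\big)-\tfrac12\nabla_q\big(v^\top M(q)v\big)+cDv+\nabla U(q)=\sigma(hb+\lambda), \tag{1a}
$$

$$
\sigma v\ge0,\qquad \lambda\ge0,\qquad \lambda^\top v=0. \tag{1b}
$$

Here $cD$ is the damping matrix, with $0\le c\le1$, and $\sigma\lambda$ is the reaction of the clutches. The force $\sigma hb$, with $h\ge0$, comes from a linear spring whose rest position is $\sigma h$. The functions $q,v$ are locally absolutely continuous, and the equations hold almost everywhere.

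Jumps leave $q$ and $v$ unchanged:

$$
\sigma^+=-\sigma,\qquad (q,v,\sigma)\in\mathcal D=\{v=0,\ \sigma\nabla U(q)\ge hb\}. \tag{1c}
$$

The points of $\mathcal D$, called *stalls*, are exactly the equilibria of the flow. A solution may wait at a stall for any finite time, but must then jump. Delays in detecting a stall therefore affect none of our results.

The energy $E=\frac12v^\top M(q)v+U(q)$ is unchanged by jumps. During flows,

$$
\dot E=\sigma h\,b^\top v-c\,v^\top Dv. \tag{2}
$$

**Assumption 1.** $M$ and $U$ are smooth, $U(0)=0$ and $\nabla U(0)=0$. For some $L\ge1$, the symmetric matrices $M(q)$, $\nabla^2U(q)$ and $D$ have eigenvalues in $[L^{-1},L]$, and the first derivatives of $M$ are bounded by $L$.

Put $K=\nabla^2U(0)$, $\langle x,y\rangle=x^\top Ky$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean norm is $|x|$. The letter $A$ denotes constants that may change from line to line but do not depend on $c$, $h$ or the solution.

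We call the mechanism *linear* if $M$ is constant and $U$ is quadratic. A linear mechanism is *underdamped* if

$$
c^2(w^\top Dw)^2<4(w^\top Mw)(w^\top Kw)\quad\text{for all }w\ne0 .
$$

For $n=1$ this is the condition imposed in [1].

To treat all amplitudes and both directions together, define for $|r|\le1$

$$
M_r(q)=M(rq),\qquad U_r(q)=r^{-2}U(rq),\qquad U_0(q)=\tfrac12\|q\|^2 .
$$

This family is smooth in $(r,q)$ and satisfies Assumption 1 with the same $L$. A *stroke* is a solution of the flow equations on $[0,\infty)$, so it stays constant after a stall.

**Lemma 1.** Under Assumption 1, consider the flow of $(M_r,U_r)$ with $\sigma=1$ and parameters $p=(r,c,h)$.

(i) Each initial state with $v\ge0$ has a unique stroke. On bounded time intervals it is Lipschitz in the initial state, uniformly over bounded sets of states and parameters.

(ii) The stroke converges to a stall $(q_\infty,0)$. Both the stroke, in the uniform norm on $[0,\infty)$, and $\Pi=\int_0^\infty v^\top Dv\,dt$ depend continuously on the initial state and on $p$.

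(iii) $|q_\infty-q(0)|\le A(\sqrt\Pi+\Pi)$.

(iv) The stall is reached in finite time if $c\le c_0$, where $c_0>0$ depends only on $n$ and $L$. The same holds if the mechanism is linear and underdamped.

One of the conditions in (iv) will always be in force, so every solution of (1) jumps infinitely often.

Let $P(z;p)$ and $\Pi(z;p)$ be the values of $q_\infty$ and $\Pi$ for the stroke that starts at rest at $-z$. Along a solution of (1), let the stroke after the $k$th jump have direction $\sigma_k$ and run from $-\sigma_kz_k$ to $\sigma_kz_{k+1}$. Substituting $q=\sigma_kr\tilde q$ gives, for any $r\in(0,1]$,

$$
z_{k+1}=rP(z_k/r;\sigma_kr,c,h/r),\qquad \Pi_k=r^2\,\Pi(z_k/r;\sigma_kr,c,h/r). \tag{3}
$$

The number $r_k=\sqrt{2U(-\sigma_kz_k)}$ is comparable to $\|z_k\|$. By (2),

$$
r_{k+1}^2-r_k^2=2h\,b^\top(z_k+z_{k+1})-2c\,\Pi_k. \tag{4}
$$

Thus $\Pi$ plays the role of the phase-plane area in [1].

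## III. Hybrid periodic orbits

As in [1], a hybrid periodic orbit is the image of a solution that is periodic in hybrid time. Its stability is understood as stability of a set.

### A. Linear mechanisms

Two strokes of a linear mechanism in the same direction satisfy

$$
\frac12\frac d{dt}\Big[(v-\bar v)^\top M(v-\bar v)+\|q-\bar q\|^2\Big]=-\sigma\lambda^\top\bar v-\sigma\bar\lambda^\top v-c(v-\bar v)^\top D(v-\bar v). \tag{5}
$$

All three terms on the right are nonpositive. Letting $t\to\infty$ shows that $P(\cdot\,;0,c,h)$ is nonexpansive in $\|\cdot\|$. For $h=0$ this map is positively homogeneous. A translation of $q$ gives

$$
P(z;0,c,h)=P(z+e;0,c,0)+e,\qquad e=hK^{-1}b. \tag{6}
$$

**Theorem 1.** Under Assumption 1, let the mechanism be linear and underdamped. Let $c,h>0$, and let $b$ have a positive entry. Then (1) has a nontrivial hybrid periodic orbit $\mathcal A$ with two jumps per period, and every solution converges to a periodic orbit that is a translate of $\mathcal A$ in $q$.

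If $K^{-1}$ has nonnegative entries and $K^{-1}b>0$, then $\mathcal A$ is the only periodic orbit and is globally asymptotically stable.

The last hypothesis holds for every connected, grounded network of springs acting on differences $q_i-q_j$, with one grounding spring actuated. Indeed, $K^{-1}$ then has positive entries. No structure is required of $M$ or $D$.

*Proof.* Write $P=P(\cdot\,;0,c,h)$, so that $z_{k+1}=Pz_k$. For $0<a<1$, the contraction $aP$ has a fixed point $z_a$. Suppose these points are unbounded as $a\to1$. By (6), a limit $u$ of $z_a/\|z_a\|$ satisfies $P(u;0,c,0)=u$. The corresponding stroke loses no energy, so it does not move. Hence $P(u;0,c,0)=-u$, a contradiction.

A limit of the $z_a$ is therefore a fixed point $z^*$ of $P$. It satisfies the stall condition $Kz^*\ge hb$, so $z^*\ne0$. The two strokes between $\pm z^*$ form $\mathcal A$, which is stable by (5).

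For any solution, $\|z_k-z^*\|$ is nonincreasing. If $\bar z$ is a limit point of $(z_k)$, then $\|P^m\bar z-z^*\|$ does not depend on $m$. By (5), the strokes from $-\bar z$, $-P\bar z$ and $-z^*$ have the same velocity at all times. Their displacements then agree:

$$
\bar z+P\bar z=P\bar z+P^2\bar z=2z^*.
$$

So $P^2\bar z=\bar z$, and this cycle describes a translate of $\mathcal A$. By nonexpansiveness and (5), the solution converges to it.

Under the last hypothesis, $z^*\ge hK^{-1}b>0$, so every joint moves. Subtracting the equations of the strokes from $-\bar z$ and $-z^*$ gives $K(z^*-\bar z)=\lambda-\lambda^*$. The $i$th entry on the right vanishes while joint $i$ moves. Hence $\bar z=z^*$. ∎

### B. Convergence without dissipation

Let $K\phi_j=\omega_j^2M(0)\phi_j$, with $\omega_j>0$ and the $\phi_j$ orthonormal for $\langle\cdot,\cdot\rangle$. The modes may be numbered in any order. The target is $\phi=\phi_1$, with $\omega=\omega_1$ and half-period $T=\pi/\omega$.

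**Assumption 2.** (a) $\phi>0$ and $K\phi>0$. (b) $\omega_j/\omega$ is not an integer for any $j\ge2$.

**Remark 1.** Suppose $M(0)$ or $K$ is diagonal, as for lumped masses or joint springs. Then any mode without zero entries satisfies (a) after reversing some coordinates, that is, after mounting some clutches the other way round. Condition (b) is the hypothesis of Lyapunov's center theorem; see [14] for the mechanical setting.

A motion is *free* if it solves (1a) with $\lambda=0$, ignoring (1b). For $c=h=0$, a *regular mode* is a free motion that goes back and forth between rest points $q^-$ and $q^+$, has $v>0$ strictly between them on the way out, and satisfies

$$
\pm\nabla U(q^\pm)>0,\qquad \pm M(q^\pm)^{-1}\nabla U(q^\pm)>0 .
$$

It is a hybrid periodic orbit on which the clutches carry no load during the motion. By Assumption 2(a), $-\rho\phi\cos\omega t$ is a regular mode of $(M_0,U_0)$ for every $\rho>0$.

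Near a regular mode the joints may lock in any order. This has no first-order effect.

**Lemma 2.** Let $(M_{r_0},U_{r_0})$ have a regular mode with $q^-=-\bar z$ and half-period $\bar T$. For the free motion starting at rest at $-z$, let $J$ and $\ell$ be the derivatives at $z=\bar z$ of $q(\bar T)$ and of $\int_0^{\bar T}v^\top Dv\,dt$. For every $\epsilon>0$, the maps $P(\cdot\,;p)-J$ and $\Pi(\cdot\,;p)-\ell$ are $\epsilon$-Lipschitz on a fixed ball around $\bar z$, for all $p$ close to $(r_0,0,0)$.

Set

$$
\alpha=2b^\top\phi,\qquad \beta=\Pi(\phi;0,0,0)=\tfrac{\pi\omega}{2}\phi^\top D\phi,\qquad \vartheta_0=\max_{j\ge2}|\cos\omega_jT|<1,
$$

with $\vartheta_0=0$ if $n=1$. For $r_0=0$ and $\bar z=\rho\phi$,

$$
J\phi_j=-\cos(\omega_jT)\phi_j,\qquad J\phi=\phi,\qquad \ell(\phi)=2\rho\beta. \tag{7}
$$

Write $P_0=P(\cdot\,;0,0,0)$. This map preserves $\|\cdot\|$ and fixes $\phi$. We measure the error in shape by the 2-Lipschitz function $d(z)=\big\|z-\|z\|\phi\big\|$.

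**Lemma 3.** Under Assumptions 1 and 2, there is $\vartheta<1$ such that $d(P_0z)\le\vartheta\,d(z)$ for all $z$. In particular, $\langle P_0z,\phi\rangle\ge\langle z,\phi\rangle$.

*Proof.* By homogeneity, take $\|z\|=1$. Compare the stroke from $-z$ with the modal stroke, whose velocity is $\omega\phi\sin\omega t$ on $[0,T]$. By (5), $\|P_0z-\phi\|\le\|z-\phi\|$.

Suppose equality holds. Since $\phi>0$, (5) forces $\lambda=0$ almost everywhere on $(0,T)$. Thus

$$
v(t)=\sum_j\omega_j\langle z,\phi_j\rangle\sin(\omega_jt)\,\phi_j,\qquad 0\le t\le T .
$$

It follows that $(K\phi)^\top v(T)=0$. As $K\phi>0$ and $v(T)\ge0$, we get $v(T)=0$. Nonresonance gives $z=\pm\phi$, and $v\ge0$ gives $z=\phi$.

The ratio $d(P_0z)/d(z)$ is therefore continuous and less than one on the unit sphere minus $\phi$. On the sphere, $\langle z-\phi,\phi\rangle=-\frac12\|z-\phi\|^2$. So Lemma 2 and (7) bound the upper limit of the ratio at $\phi$ by $\vartheta_0$. Compactness completes the proof. ∎

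The next lemma separates errors in shape and in energy. Given $\zeta$ and $\bar\zeta$, let $\xi$ be the norm of the component of $\zeta-\bar\zeta$ orthogonal to $\phi$, and let $\eta=U_r(-\zeta)-U_r(-\bar\zeta)$. Let $\xi',\eta'$ be the same quantities for their images under $P(\cdot\,;r,c,c)$, with $r$ replaced by $-r$ as the next stroke requires. By (2),

$$
\eta'=\eta+c\,\Delta g,\qquad \Delta g=g(\zeta)-g(\bar\zeta), \tag{8}
$$

where $g(\zeta)=b^\top\big(\zeta+P(\zeta;r,c,c)\big)-\Pi(\zeta;r,c,c)$.

**Lemma 4.** Under Assumptions 1 and 2, let $\rho,\epsilon>0$ and $\vartheta_1=(1+\vartheta_0)/2$. There is a ball $\mathcal N$ around $\rho\phi$ with the following properties, for $\zeta,\bar\zeta\in\mathcal N$ and small $|r|$ and $c$. The quantity $\xi+|\eta|$ is comparable to $\|\zeta-\bar\zeta\|$, and

$$
\xi'\le\vartheta_1\xi+\epsilon|\eta|. \tag{9}
$$

If $\rho=\alpha/\beta$, then also

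$$
|\Delta g+\beta\eta|\le\tfrac\beta2|\eta|+A_1\xi, \tag{10}
$$

where $A_1>0$ does not depend on $\epsilon$.

*Proof.* Let $x=\zeta-\bar\zeta$. Below, $o(1)$ tends to zero with $|r|$, $c$ and the radius of $\mathcal N$. Smoothness of $U_r$ gives $\eta=\rho\langle x,\phi\rangle+o(1)\|x\|$, which proves the comparability. Lemma 2 and (7) give

$$
\xi'\le\vartheta_0\xi+o(1)\|x\|,\qquad \Delta g=(\alpha-2\rho\beta)\langle x,\phi\rangle+O(\xi)+o(1)\|x\|.
$$

The first relation implies (9). The second implies (10) when $\alpha=\rho\beta$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, with $c=h=0$. There is $E_*>0$ such that each energy level $E\in(0,E_*]$ contains a regular mode $\gamma_E$ with the following properties. It is stable within that level, and every solution of energy $E$ is within distance $A\sqrt E\,\vartheta_1^k$ of it after $k$ jumps. For a linear mechanism this holds for all $E>0$.

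*Proof.* Use the scaling $r=\sqrt{2E}$. For the free motion of $(M_r,U_r)$ starting at rest at $-\zeta$, consider the equations $v(t)=0$ and $U_r(-\zeta)=\frac12$. At $r=0$ they are solved by $(\zeta,t)=(\phi,T)$. Their derivative there is

$$
(x,\tau)\mapsto\Big(\sum_{j\ge2}\omega_j\sin(\omega_jT)\langle x,\phi_j\rangle\phi_j-\omega^2\tau\phi,\ \langle x,\phi\rangle\Big),
$$

which is invertible. For small $r$, the implicit function theorem gives a rest-to-rest motion that is $C^2$-close to $-\phi\cos\omega t$. It is periodic by time reversal and regular by closeness. This defines $\gamma_E$.

For any solution of energy $E$, put $\zeta_k=z_k/r$. As $r\to0$, we have $\|\zeta_k\|\to1$ uniformly. Lemma 3 and the uniform continuity of $P$ on compact sets give

$$
d(\zeta_{k+1})\le\vartheta\,d(\zeta_k)+o(1).
$$

So after a fixed number of jumps, $\zeta_k$ stays in the ball of Lemma 4 with $\rho=1$.

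Now compare the solution with $\gamma_E$. The energies agree, so $\eta=0$ and (9) gives $\xi'\le\vartheta_1\xi$. Strokes starting close to the mode end before time $T+1$, by Appendix B. Lemma 1(i) therefore extends the estimate from turning points to whole strokes. The same contraction and Lemma 1(ii) give stability. For a linear mechanism, scaling removes the bound on $E$. ∎

**Remark 2.** Nonresonance cannot be dropped from Theorem 2. If a linear mechanism has $\omega_2=m\omega$ for an integer $m$, then $-\phi\cos\omega t-\epsilon\phi_2\cos m\omega t$ is a regular mode for every small $\epsilon$.

## IV. Global asymptotic stability

We now restore damping and actuation, and write $h=\kappa c$. For a regular mode $\gamma_E$, define the energy balance over one period by

$$
B(E)=\oint_{\gamma_E}\big(\kappa\sigma\,b^\top v-v^\top Dv\big)\,dt .
$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $b^\top\phi>0$. There are $c_*,\kappa_*>0$ such that the following holds for $0<c\le c_*$, $0<\kappa\le\kappa_*$ and $h=\kappa c$.

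(i) System (1) has a unique hybrid periodic orbit $\mathcal A$. It has two jumps per period, is stable, and attracts every solution starting in $\mathcal C$.

(ii) As $(c,\kappa)\to0$, its turning points are $\pm\kappa(\rho\phi+o(1))$, where

$$
\rho=\frac\alpha\beta=\frac{4\,b^\top\phi}{\pi\omega\,\phi^\top D\phi}.
$$

(iii) For fixed $\kappa$ and $c\to0$, the orbit $\mathcal A$ converges to a mode $\gamma_E$ with $B(E)=0$.

For a linear mechanism, every $\kappa>0$ is allowed.

The basin includes the rest state at the origin. The next lemma describes solutions that remain small, including those that start there.

**Lemma 5.** Under Assumptions 1 and 2 and $b^\top\phi>0$, let $\mathcal N'$ be a neighborhood of $\rho\phi$. There is $\bar r>0$ with the following property. If $0<c,h\le\bar r$, and a solution has $r_k\le\bar r$ for all large $k$, then $z_k/\kappa\in\mathcal N'$ for all large $k$.

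*Proof of Theorem 3.*

*Step 1: every solution becomes small.* Let $\Delta_k=z_k+z_{k+1}$. Stroke $k$ ends at a stall, and it starts at a stall of the opposite direction. Hence both vectors

$$
u=-\nabla U_{\sigma_k}(-z_k)-hb,\qquad u'=\nabla U_{\sigma_k}(z_{k+1})-hb
$$

are nonnegative. Each therefore has norm at most $|u+u'|\le L|\Delta_k|+2h|b|$. By uniform convexity,

$$
r_k+r_{k+1}\le A(|\Delta_k|+h). \tag{11}
$$

By Lemma 1(iii), $|b^\top\Delta_k|\le A_2(\sqrt{\Pi_k}+\Pi_k)$ for some $A_2>0$. Take $4A_2\kappa\le1$. There are two cases.

- If $\sqrt{\Pi_k}\ge4A_2\kappa$, then $\kappa b^\top\Delta_k\le\Pi_k/2$. By (4), $r_{k+1}^2\le r_k^2-c(4A_2\kappa)^2$.
- Otherwise $|\Delta_k|\le A\kappa$. By (11), $r_{k+1}\le R\kappa$, with $R$ independent of $c$ and $\kappa$.

The first case decreases $r_k$ and cannot hold forever. So $r_k\le R\kappa$ for all large $k$.

*Step 2: contraction.* Put $A_3=2A_1/(1-\vartheta_1)$ and apply Lemma 4 with $\epsilon=\beta/(4A_3)$. Let $\mathcal N'$ be a smaller closed ball concentric with $\mathcal N$. By Step 1 and Lemma 5, if $c$ and $\kappa$ are small, every solution has $\zeta_k=z_k/\kappa\in\mathcal N'$ for all large $k$. By (3),

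$$
\zeta_{k+1}=P(\zeta_k;\sigma_k\kappa,c,c).
$$

Take two such sequences, shifted so that their directions agree, and set

$$
V=|\eta|+cA_3\xi .
$$

For small $c$, relations (8)–(10) give

$$
V'\le\Big(1-\frac{c\beta}2+cA_3\epsilon\Big)|\eta|+\frac{1+\vartheta_1}2\,cA_3\xi\le\Big(1-\frac{c\beta}4\Big)V. \tag{12}
$$

For fixed $c$, the function $V$ is comparable to the distance between the two points.

Applied to $(\zeta_k)$ and $(\zeta_{k+2})$, inequality (12) shows that the even and odd subsequences converge. By continuity their limits form a cycle, which defines $\mathcal A$. Applied to any solution and this cycle, (12) gives attraction and local stability of the turning points. Lemma 1(ii) extends both properties to whole strokes and to initial states with nonzero velocity. This proves (i). Since $\mathcal N'$ can be arbitrarily small, (ii) follows.

*Step 3: vanishing damping.* Decrease $\kappa_*$ so that the energies involved are below $E_*$. On $\mathcal A$, the values of $g$ on the two strokes sum to zero. By continuity, any limit of its turning points as $c\to0$ is a cycle of the lossless system with the same property. By Theorem 2, that cycle is some $\gamma_E$, and $B(E)=0$.

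Compare two such limits. The difference $\eta$ is the same on both strokes, so (9) gives $\xi\le\epsilon|\eta|/(1-\vartheta_1)$. Then (10) gives $\eta\,\Delta g\le-\frac38\beta\eta^2$ on each stroke. The two values of $\Delta g$ sum to zero, so $\eta=0$ and the limit is unique. With Lemma 1(ii), this proves (iii).

For a linear mechanism, changing $\kappa$ only rescales the solutions. ∎

## V. Large amplitudes

Theorem 3 allows arbitrary initial states but bounds the steady amplitude. Beyond that bound we use the condition

$$
|2+\mu+\mu^{-1}|<4 \tag{13}
$$

on the $2n-2$ nontrivial Floquet multipliers $\mu$ of a free periodic motion. It holds whenever they lie on the unit circle and differ from $1$.

**Theorem 4.** Let Assumption 1 hold.

(i) For $c=h=0$, a regular mode satisfying (13) is locally asymptotically stable within its energy level.

(ii) Suppose also that Assumption 2 holds and $b^\top\phi>0$. Let the modes of Theorem 2 belong to a $C^1$ family $\gamma_E$, $0<E<\bar E$, of regular modes satisfying (13). Fix $\kappa>0$, and suppose that for some $E_1\in(0,\bar E)$,

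$$
B>0\ \text{on }(0,E_1),\qquad B(E_1)=0,\qquad B'(E_1)<0 .
$$

Then, for small $c>0$ and $h=\kappa c$, there is an asymptotically stable hybrid periodic orbit that attracts all solutions with initial energy at most $E_0=\frac12\min(E_*,E_1)$. It converges to $\gamma_{E_1}$ as $c\to0$.

*Proof.* Let $\Phi_c$ map the starting point of a forward stroke to that of the next forward stroke.

(i) Let $S=(S_{ij})$ be the derivative of the free half-period flow at $q^-$, in position and momentum blocks. Let $\Sigma=\operatorname{diag}(I,-I)$. By reversibility, the return half has derivative $\Sigma S^{-1}\Sigma$. Since $S$ is symplectic, the upper left block of this matrix is $S_{22}^\top$. By Lemma 2, $\Phi_0$ has derivative $G=S_{22}^\top S_{11}$ at $q^-$.

The monodromy matrix is $\Psi=\Sigma S^{-1}\Sigma S$, and $\Psi^{-1}=\Sigma\Psi\Sigma$. Using $S_{22}^\top S_{11}-S_{12}^\top S_{21}=I$, we obtain

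$$
2I+\Psi+\Psi^{-1}=4\operatorname{diag}(G,G^\top).
$$

By (13), $G$ has a simple eigenvalue $1$, and its other eigenvalues lie inside the unit disk. Since $U\circ\Phi_0=U$, the left eigenvector for $1$ is $\nabla U(q^-)$. So $G$ has spectral radius less than one on the tangent space of the level set of $U$. Together with Lemma 1(ii), this proves (i).

(ii) *Leaving the origin.* Apply Lemma 5 with $\mathcal N'$ bounded away from zero. Decrease $\bar r$ until $\bar r^2<E_0$ and $z_k/\kappa\in\mathcal N'$ is incompatible with $r_k\le\bar r$. For small $c$, no solution can then remain in $r_k\le\bar r$. At bounded energy, a stroke changes the energy by $O(c)$. Each solution under consideration therefore starts some forward stroke with energy in $[\bar r^2/3,\,3E_0/2]$.

*Following the branch.* Define the tube $\mathcal T_\delta=\{q:|q-q^-_{U(q)}|\le\delta\}$. For fixed $\delta$ and small $c$, Theorem 2 and continuity show that a bounded number of further periods brings the solution into $\mathcal T_\delta$, with energy in $[\bar r^2/4,E_1]$.

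Fix $E_2\in(E_1,\bar E)$. By part (i), Lemma 2 and compactness, some iterate $\Phi_0^m$ at least halves $|q-q^-_{U(q)}|$ in a thin tube over $[\bar r^2/5,E_2]$. For small $\delta$ and then small $c$, the map $\Phi_c^m$ therefore keeps points in $\mathcal T_\delta$ while their energy is in this interval. It changes the energy by $mc\,(B(E)+o(1))$, uniformly as $\delta,c\to0$.

Now $B$ is positive below $E_1$ and negative just above it. Hence, given a neighborhood of $q^-_{E_1}$, all these solutions eventually start every forward stroke in it, provided $c$ is small.

*Contraction.* The vector $w=dq_E^-/dE$ at $E_1$ satisfies $Gw=w$ and $\nabla U(q^-_{E_1})^\top w=1$. Split the difference of two nearby points into a multiple of $w$ and a component tangent to the level set. Let $\xi$ be the size of the latter, in a norm for which $G$ contracts. Let $\eta$ be the energy difference, and let $g$ be the integral of $\kappa\sigma b^\top v-v^\top Dv$ over two strokes.

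At $c=0$, the derivative of $g$ along $w$ is $B'(E_1)$. As in the proof of Lemma 4, Lemma 2 yields (8)–(10), now with $\beta=-B'(E_1)$ and some $\vartheta_1<1$. Inequality (12) gives a single asymptotically stable cycle that attracts all these solutions. The neighborhood was arbitrary, so the cycle tends to $\gamma_{E_1}$. ∎

For one strongly nonlinear mechanism we also obtain a global statement at every energy. The Toda chain with fixed ends has $M=I$ and

$$
U=\sum_{i=0}^n(a_i-1),\qquad a_i=e^{q_i-q_{i+1}},\qquad q_0=q_{n+1}=0 .
$$

**Theorem 5.** For the Toda chain with $c=h=0$, every solution of (1) with energy $E>0$ approaches the set of free periodic motions of energy $E$ on which no two masses ever move in opposite directions.

*Proof.* The energy level is compact and $\nabla^2U$ is positive definite. We may change $U$ outside a large ball so that Assumption 1 holds. With $v_0=v_{n+1}=0$, consider the fixed-end form of the quartic Toda integral [15]:

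$$
Q=\sum_{i=1}^n\Big(\frac{v_i^4}4+a_{i-1}a_i\Big)+\sum_{i=0}^n\Big(a_i(v_i^2+v_iv_{i+1}+v_{i+1}^2)+\frac{a_i^2}2\Big)+\frac{a_0^2+a_n^2}2 .
$$

Differentiate using $\dot a_i=a_i(v_i-v_{i+1})$ and $\dot v_i=a_{i-1}-a_i+\sigma\lambda_i$. The terms without $\lambda$ cancel. Since $\lambda_iv_i=0$,

$$
\dot Q=\sum_{i=1}^n\lambda_i\big(a_{i-1}|v_{i-1}|+a_i|v_{i+1}|\big)\ge0 .
$$

So $Q$ converges. By Lemma 1(ii), every subsequence of strokes has a further subsequence converging uniformly to a stroke on which $Q$ is constant. Take its direction to be $\sigma=1$; the other case is symmetric. On this stroke, $\lambda_iv_{i\pm1}=0$ almost everywhere.

We claim that $\lambda=0$ almost everywhere on $\{v\ne0\}$. Otherwise there is a time at which $v\ne0$, $v_i=0$ and $a_i>a_{i-1}$. On a short interval after it, $v_i=0$ and $\lambda_i>0$, so $v_{i\pm1}=0$.

Whenever $v_{j-1}=v_j=0$ on this interval, $\lambda_j=a_j-a_{j-1}$ has derivative $-a_jv_{j+1}$. It also vanishes on the open set where $v_{j+1}>0$. That set must therefore be empty. Induction in both directions gives $v=0$ on the interval, a contradiction.

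The limiting stroke starts at a point with $\nabla U\le0$ and $\nabla U\ne0$, so it moves. It is free until $v$ first returns to zero. At that time $-\nabla U=\dot v\le0$, so it has stalled. By time reversal it is half of a free periodic motion. ∎

## VI. Conclusions and future research

One-way clutches and resets have complementary roles. The clutches select the shape of the motion without consuming energy, and the energy balance of [1] selects its amplitude. Under Assumptions 1 and 2, with light damping and a proportionally small reset, they give a globally stable oscillation in any dimension.

The results require an ideal clutch at every joint, and the reset occurs at a turning point rather than at zero deflection as in [1]. For general nonlinear mechanisms, global uniqueness is proved only below a bound on the steady amplitude, which we have not made explicit. The conclusion of Theorem 2 must fail at any energy shared by two distinct regular modes. Theorem 5 does not assert that the limiting Toda motion is unique.

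It would be useful to know how few clutches suffice, how backlash affects convergence, and whether ground contact can play the role of a clutch in legged locomotion.

## Appendix

### A. Proof of Lemma 1

Drop the subscript $r$. Put $F(q)=hb-\nabla U(q)$, and write (1a) as $M(q)\dot v=f(q,v)+\lambda$. The function $f$ is smooth, and $f(q,0)=F(q)$.

*Item (i).* We use the standard penalization $\lambda=k[-v]_+$ in place of (1b). The function $E-hb^\top q$ is nonincreasing, so $(q,v)$ is bounded uniformly in $k$. Moreover,

$$
\dot v^\top M\dot v+\frac k2\frac d{dt}\big|[-v]_+\big|^2=f^\top\dot v .
$$

Thus $\dot v$, and then $\lambda$, are bounded in $L^2$ on bounded intervals. Along a subsequence $k\to\infty$, the pair $(q,v)$ converges locally uniformly, while $\dot v$ and $\lambda$ converge weakly. The limit satisfies (1a), $v\ge0$, $\lambda\ge0$ and $\int\lambda^\top v\le0$. Hence it satisfies (1b).

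Any stroke is bounded, by (2). Since $\dot v_i=0$ almost everywhere on $\{v_i=0\}$, we have $\lambda^\top\dot v=0$, and so

$$
\dot v^\top M\dot v=f^\top\dot v. \tag{14}
$$

In particular $\dot v$ is bounded. Two strokes satisfy $(\lambda-\bar\lambda)^\top(v-\bar v)\le0$. Therefore

$$
W=(v-\bar v)^\top M(q)(v-\bar v)+|q-\bar q|^2
$$

has derivative at most a constant times $W+|p-\bar p|^2$, on bounded sets of data. Gronwall's inequality gives uniqueness and Lipschitz dependence.

*Item (ii).* For $\bar q$ with $F(\bar q)\le0$, define

$$
H_{\bar q}=\tfrac12v^\top M(q)v+U(q)-U(\bar q)-\nabla U(\bar q)^\top(q-\bar q).
$$

This function is comparable to $|v|^2+|q-\bar q|^2$, and

$$
\dot H_{\bar q}=F(\bar q)^\top v-c\,v^\top Dv\le0. \tag{15}
$$

The map $\nabla U$ is a bi-Lipschitz bijection. Given $t$, choose $\bar q$ with $F(\bar q)=F(q(t))-[F(q(t))]_+$. Then (15) gives

$$
|q(s)-q(t)|+|v(s)|\le A\big(|v(t)|+|[F(q(t))]_+|\big),\qquad s\ge t. \tag{16}
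$$

The position is monotone and bounded, so it converges. The velocity is integrable and Lipschitz, so it tends to zero. Since $\lambda\ge0$, integrating (1a) gives, for each $i$,

$$
\int_{t'}^{t''}F_i(q)\,dt\le A\Big(|v(t')|+|v(t'')|+\int_{t'}^{t''}(|v|+|v|^2)\,dt\Big). \tag{17}
$$

Taking $t''=t'+1\to\infty$ shows that $F(q_\infty)\le0$.

Choose $t$ at which the right side of (16) is small. It is also small for nearby data, by continuous dependence on $[0,t]$. This gives continuity on $[0,\infty)$. Continuity of $\Pi$ follows from the tail estimate

$$
\int_t^\infty v^\top Dv\,ds\le L\sup_{s\ge t}|v(s)|\;|q_\infty-q(t)|_1, \tag{18}
$$

which holds because $v\ge0$.

*Item (iii).* Choose $t'\in[0,\frac13]$ and $t''\in[\frac23,1]$ at which $|v|^2\le3L\Pi$. During $[0,1]$ the position moves by at most $\sqrt{L\Pi}$. Hence (17) gives $|[F(q(t'))]_+|\le A(\sqrt\Pi+\Pi)$. Now apply (16) at $t'$.

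*Item (iv).* Put $\lambda_\infty=-F(q_\infty)\ge0$ and $w=\lambda_\infty^\top v\ge0$. By (14),

$$
\dot w=-\dot v^\top M\dot v+(f+\lambda_\infty)^\top\dot v,\qquad f+\lambda_\infty\to0 .
$$

Where $w>0$, some joint with $\lambda_{\infty,i}>0$ moves. For large $t$, this joint has $(M\dot v)_i=f_i\le-\lambda_{\infty,i}/2$. So $|\dot v|$ is bounded away from zero there, and $\dot w$ is at most a negative constant. It follows that $w=0$ after a finite time. We consider only later times.

By (15) and (18),

$$
H_{q_\infty}(t)=c\int_t^\infty v^\top Dv\,ds\le cA\,H_{q_\infty}(t),
$$

with $A$ depending only on $n$ and $L$. If $cA<1$, the stroke has stalled.

Now let the mechanism be linear and underdamped. The vector $y=q_\infty-q\ge0$ vanishes at indices where $\lambda_{\infty,i}>0$, and

$$
M\ddot y+cD\dot y+Ky=\lambda_\infty-\lambda .
$$

Put $\psi=|y|_1+|v|_1$ and $R_s\psi(t)=\int_0^\infty e^{s\tau}\psi(t+\tau)\,d\tau$. This is finite for $s=-1$.

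Whenever it is finite, let $Y=R_sy(t)$. Then $Y\ge0$ and $Y^\top\lambda_\infty=0$. Multiply the equation at time $t+\tau$ by $e^{s\tau}Y^\top$ and integrate by parts. The boundary terms at infinity vanish along a sequence, and we obtain

$$
Y^\top(s^2M-scD+K)Y\le Y^\top\big(cDy-Mv-sMy\big)(t).
$$

By underdamping, the matrix on the left is at least a positive multiple of $(1+s^2)I$. Hence $(1+|s|)|Y|$ is at most a constant times $\psi(t)$. Since $R_sv=y+sR_sy$, it follows that $R_s\psi\le\Lambda\psi$, with $\Lambda$ independent of $s$ and $t$.

By Tonelli's theorem, $R_{s+\epsilon}\psi=\sum_{k\ge0}\epsilon^kR_s^{k+1}\psi$, which is finite for $0<\epsilon<1/\Lambda$. So $R_s\psi\le\Lambda\psi$ for arbitrarily large $s$. This forces $\psi=0$. ∎

### B. Proof of Lemma 2

Fix a small $\tau\in(0,1)$, and take $(z,p)$ close to $(\bar z,(r_0,0,0))$. The mode has $\dot v(0)>0$ and $v>0$ on $(0,\bar T)$. So the nearby free motion has $v>0$ on $(0,\bar T-\tau]$. By uniqueness it coincides there with the stroke.

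By Lemma 1(ii), $|v(\bar T)|$ is small and $q(t)$ is close to $q^+$ for all $t\ge\bar T$. There every entry of $F$ is below a negative constant. The kinetic energy $\mathcal K$ therefore satisfies $\dot{\mathcal K}\le F^\top v\le-a\sqrt{\mathcal K}$, with a fixed $a>0$. For close enough data, the stroke ends before $\bar T+\tau$. Thus

$$
P=q(\bar T-\tau)+\int_{\bar T-\tau}^{\bar T+\tau}v\,dt,\qquad
\Pi=\int_0^{\bar T-\tau}v^\top Dv\,dt+\int_{\bar T-\tau}^{\bar T+\tau}v^\top Dv\,dt .
$$

By Lemma 1(i), the second term of each sum is $O(\tau)$-Lipschitz in $z$. The first terms are smooth in $(z,p)$, and their derivatives at the base point are within $O(\tau)$ of $J$ and $\ell$. Choose $\tau$ small, and then shrink the neighborhoods. ∎

### C. Proof of Lemma 5

The constants are chosen in the order $\epsilon,\nu,N,\delta,\bar r$. The number $N$ is large and the others are small. We consider only indices from which on $r_k\le\bar r$.

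*Alignment.* Apply (3) with $r=\|z_k\|+h$. The pair $(z_k/r,h/r)$ lies in a fixed compact set. For small $\bar r$, uniform continuity of $P$ and (6) give

$$
\|z_{k+1}-P_0(z_k+e)-e\|\le\delta(\|z_k\|+h). \tag{19}
$$

In particular, $\|z_{k+1}-P_0z_k\|\le\delta\|z_k\|+Ah$.

Put $w_k=d(z_k)-\nu\|z_k\|$, and require $3\delta\le\nu(1-\vartheta)$. Since $P_0$ preserves norms, Lemma 3 gives

$$
w_{k+1}\le\vartheta\,d(z_k)+(3\delta-\nu)\|z_k\|+Ah\le\vartheta w_k+Ah .
$$

So $d(z_k)\le\nu\|z_k\|+Ah$ for all large $k$. If $N$ is large in terms of $\nu$, then for those $k$,

$$
r_k\ge Nh\quad\Longrightarrow\quad d(z_k)\le2\nu\|z_k\|. \tag{20}
$$

*Escape from the origin.* We have $2\langle e,\phi\rangle=\alpha h$. If $r_k<Nh$, then (19) and Lemma 3 give

$$
\langle z_{k+1},\phi\rangle\ge\langle z_k,\phi\rangle+\alpha h-A\delta(N+1)h\ge\langle z_k,\phi\rangle+\tfrac12\alpha h,
$$

for small $\delta$. This cannot continue forever. So $r_k\ge Nh$ at some index from which (20) is valid.

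*Amplitude.* At such an index, apply (3) with $r=r_k$. By (20), $z_k/r_k$ is close to $\phi$. The parameters $(\sigma_kr_k,c,h/r_k)$ are close to zero. By continuity, $z_{k+1}/r_k$, $r_{k+1}/r_k$ and $\Pi_k/r_k^2$ are close to $\phi$, $1$ and $\beta$, respectively. Dividing (4) by $r_k+r_{k+1}$ gives

$$
r_{k+1}=(1-c\beta_k)\,r_k+c\beta_k\,\frac{\kappa\alpha_k}{\beta_k},\qquad |\alpha_k-\alpha|\le\epsilon,\quad|\beta_k-\beta|\le\epsilon .
$$

For small $c$, this is a convex combination of two numbers that are at least $Nh=N\kappa c$. Hence $r_{k+1}\ge Nh$, and the recursion holds at all later indices. It follows that $r_k/\kappa$ approaches the interval

$$
\Big[\frac{\alpha-\epsilon}{\beta+\epsilon},\ \frac{\alpha+\epsilon}{\beta-\epsilon}\Big].
$$

Since $z_k/r_k$ stays close to $\phi$, we obtain $z_k/\kappa\in\mathcal N'$ for all large $k$. ∎
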